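# Forecasting a Rough Trajectory without Mixing: The Exact Minimax Squared Relative Error, Averaged over Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous-time process is often forecast by cutting one trajectory into curves and regressing the next value on past curves, under a mixing assumption. On a bounded observation window, we replace mixing by a condition on the observed path alone. Let $P$ be a bounded right-continuous path on $[0,1]$, with values in a separable Hilbert space. Suppose that its integrated squared increment at some lag at most $\varepsilon$ is at least $\varepsilon^{2H}$ times its squared diameter. We score a forecaster by its integrated squared error relative to the no-change forecast, averaged geometrically over the horizons in $[\varepsilon,1/10]$. For $0<H\le 1/2$, we prove that the minimax score converges, as $\varepsilon\to0$, to
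$$U(H)=\frac{\Gamma(3/2-H)}{\Gamma(H+1/2)\,\Gamma(2-2H)},$$
the relative prediction error of fractional Brownian motion. One scale-equivariant functional ridge regression attains this value without knowing $H$ or $\varepsilon$, and no nonlinear method has a better worst case. The proof rests on a sharp logarithmic inequality between a variogram and its prediction errors. We also show that roughness guarantees no gain in absolute error.

**Keywords:** functional time series; relative error; infill asymptotics; roughness; fractional Brownian motion; minimax prediction

**MSC:** 62R10; 62M20; 60G22; 60G25

## 1. Introduction

Forecasting a process from its own past trajectory is one of the main applications of functional regression. The usual approach cuts the trajectory into curves and treats them as a strongly mixing sample [1,2]. Scale-free criteria entered this framework with the relative error regression of [3]. Recently, Almulhim, Alamari and Laksaci [4] studied the least absolute relative error (LARE) estimator under strong mixing. In their Section 4, they apply it to a process observed on a fixed interval and cut into $N\to\infty$ pieces.

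That application raises a basic question: how well can one forecast, on a relative scale, from a single trajectory on a bounded window? Mixing theory cannot answer it. Two fixed times $s\ne t$ lie in pieces whose indices differ by order $N$. A mixing rate that is uniform in $N$ therefore makes $P_s$ and $P_t$ independent, and a process that is continuous in probability must then be deterministic.

In this paper, we answer the question for rough trajectories and squared relative error averaged over horizons. No probabilistic model is assumed. Every bounded right-continuous path with roughness exponent $H<1/2$ can be forecast, asymptotically and in this averaged sense, at least as well as fractional Brownian motion (fBm) of index $H$ can be forecast by someone who knows its law. In this sense, fBm is the least predictable trajectory of its roughness. At $H=0.1$, a value typical of volatility data [5], the guaranteed reduction in squared error is about 36%.

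Several earlier works are close to this result. The optimal predictor of fBm is known [6,7] and is the basis of rough volatility forecasting [5], but its guarantees assume the fractional model. Model-free theory has addressed the estimation of roughness [8,9]. Refs. [10,11] show, path by path, that a trader can profit when the variation exponent of a price differs from two. They do not determine an attainable forecast error. To our knowledge, neither the extremal property of fBm proved here nor the resulting minimax constant has been established before.

On the analytic side, the sharp fractional Hardy inequality of Bogdan and Dyda [12], applied to a moving-average kernel, reads
$$\int_0^\infty \mathcal E(\delta)\,\delta^{-1-2H}d\delta\le U(H)\int_0^\infty V(\delta)\,\delta^{-1-2H}d\delta ,$$
where $V$ is the variogram and $\mathcal E$ is the linear prediction error. These integrals can be dominated by a few horizons. We need a geometric-mean counterpart, with the same constant and with no regularity of $V$. It is derived from an inequality for nested subspaces of a Hilbert space (Lemma A2), which is the main new tool. The learning step uses known ideas: online ridge regression [13,14], its clipped form [15], and restarts by doubling [16].

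Section 2 describes the data, the criterion and the forecaster. Section 3 states the main theorem. Section 4 treats random processes and absolute error, and Section 5 concludes. The proofs are in the appendices.

## 2. Functional Forecasting from One Trajectory

### 2.1. Data

Let $\mathfrak S\neq\{0\}$ be a real separable Hilbert space. We observe a path $P:[0,1]\to\mathfrak S$ with diameter $D=\sup_{s,t}\|P_s-P_t\|$. The case $\mathfrak S=\mathbb R$ is the setting of [4], and an infinite-dimensional $\mathfrak S$ covers curves that evolve in time. We put $P_t=P_0$ for $t<0$ and $P_t=P_1$ for $t>1$.

For a horizon $\delta>0$, the response at time $t$ is the increment $\mathcal R_\delta(t)=P_{t+\delta}-P_t$, and the covariate is the past curve $(P_s)_{s\le t}$. Define
$$V(\delta)=\int_{-\delta}^1\|\mathcal R_\delta(t)\|^2dt,\qquad \omega(\delta)=\sup_{0<s\le\delta}V(s).$$
Thus $V(\delta)$ is the error of the no-change forecast. Integrating over $t$ amounts to cutting the path into pieces of length $\delta$ and averaging over the position of the first cut.

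### 2.2. Criterion and Forecaster

A *forecaster* is any jointly measurable function $\widehat{\mathcal R}_\delta(t)$ of $\delta$, $t$ and $(P_s)_{s\le t}$, where paths carry the cylinder $\sigma$-field. Its error at horizon $\delta$ is
$$E(\delta)=\int_{-\delta}^1\|\mathcal R_\delta(t)-\widehat{\mathcal R}_\delta(t)\|^2dt .$$
Relative errors are commonly combined by a geometric mean [17]. Giving each octave of horizons the same weight, we set
$$G(\varepsilon)=\exp\left\{\frac1{\log(1/(10\varepsilon))}\int_\varepsilon^{1/10}\log\frac{E(\delta)}{V(\delta)}\,\frac{d\delta}{\delta}\right\},\tag{1}$$
with $G=\infty$ if the positive part of the integrand is not integrable. The endpoint $1/10$ is only a convenience.

We aggregate errors before dividing because the pointwise LARE loss degenerates for increments. If $\mathcal R$ has a density that is positive and continuous at zero, then $\mathbb E|1-r/\mathcal R|=\infty$ for every $r\ne0$ (see also [18]). Proposition 1 explains why we use squared errors.

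Fix an enumeration $\ell_1,\ell_2,\dots$ of the positive rationals. For $\delta\le1/10$, put $\lambda=\log(1/\delta)$ and $d=\lfloor\lambda\rfloor$. For each $\tau\in[0,\delta)$, our forecaster runs along the times $s_i=\tau+(i-1)\delta<1$, $i=0,1,\dots$, as follows.

1. **Form the sample.** Put $\mathcal R_i=\mathcal R_\delta(s_i)$, and define $\mathcal F_i:\mathbb R^d\to\mathfrak S$ by
$$\mathcal F_iw=\sum_{k\le d}w_k\,(P_{s_i-\ell_k\delta}-P_{s_i}).$$
2. **Track the scale.** Let $r_i=\sup_{s\le s_i}\|P_s-P_0\|$. The steps are divided into epochs, the first starting at $i=0$. An epoch starting at $j$ has radius $\rho=2r_j$, and the next epoch starts at the first $i$ with $r_i>\rho$.
3. **Wait for enough data.** Step $i$ is *active* if $\sum_{j<i}\|\mathcal R_j\|^2>\lambda^4\rho^2$. At an inactive step, forecast no change.
4. **Fit the regression.** At an active step, let $\widehat w_i$ minimize $\rho^2\delta^2|w|^2+\sum_j\|\mathcal R_j-\mathcal F_jw\|^2$, where $j$ runs over the earlier active steps of the current epoch.
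5. **Output the forecast.** Forecast $P_{s_i+\delta}$ by the projection of $P_{s_i}+\mathcal F_i\widehat w_i$ onto the closed ball with center $P_0$ and radius $\rho$.

We write $E^*$ and $G^*$ for the errors of this forecaster. It is equivariant under changes of location and scale of $P$.

## 3. Main Asymptotic Result

For $H>0$ and $0<\varepsilon<1/10$, let $\mathcal C(H,\varepsilon)$ be the class of paths satisfying the following assumptions.

**(H1)** $P$ is bounded, right-continuous and not constant.

**(H2)** $\omega(\varepsilon)\ge\varepsilon^{2H}D^2$.

We define $U(H)$ by the formula in the abstract for $H\le1/2$, and put $U(H)=1$ for $H\ge1/2$. This function is continuous, and it increases from $1/2$ to $1$ on $(0,1/2]$. For example, $U(0.1)\approx0.640$ and $U(0.25)\approx0.835$.

### Discussion of the Assumptions

Both assumptions concern the observed path only. There is no stationarity, mixing, small-ball or moment condition. Assumption (H1) ensures that $V(\delta)>0$ for every $\delta>0$.

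Assumption (H2) is a lower bound at a single scale. It imposes no power law on $V$, so the path may be smooth over some ranges of horizons and nearly periodic over others. For $H<1/2$, it also supplies the data needed for learning: the squared increments at horizon $\delta$ are spread over at least $V(\delta)/(\delta D^2)$ pieces on average. Roughness thus takes over the role usually played by mixing.

**Theorem 1.**

*(i) For every $H>0$, the forecaster of Section 2.2 satisfies*
$$\limsup_{\varepsilon\to0}\ \sup_{P\in\mathcal C(H,\varepsilon)}G^*(\varepsilon)\le U(H).$$

*(ii) If $P$ is a real fBm of index $H\in(0,1/2)$, then every forecaster satisfies $\liminf_{\varepsilon\to0}G(\varepsilon)\ge U(H)$ almost surely.*

*(iii) For every $H>0$,*
$$\lim_{\varepsilon\to0}\ \inf_{\text{forecasters}}\ \sup_{P\in\mathcal C(H,\varepsilon)}G(\varepsilon)=U(H).$$

The infimum includes all nonparametric rules that use the whole past curve, even those tuned to $H$ and $\varepsilon$. The constant does not depend on the dimension of $\mathfrak S$.

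Part (i) cannot be obtained by applying the fBm predictor to every path. That predictor averages the past against a fixed probability density, rescaled by $\delta$. On $P_t=\sin(\pi t/\varepsilon)$, any such average is close to zero when $\varepsilon\ll\delta\ll1$. Then $E(\delta)\approx1/2$, while $V(\delta)\approx1-\cos(\pi\delta/\varepsilon)$ has geometric mean $1/2$, so nothing is gained. The filter has to be learned from the path.

## 4. Application to Prediction of Continuous-Time Processes

Define the roughness exponent
$$\overline H=\limsup_{\varepsilon\to0}\frac{\log\omega(\varepsilon)}{2\log\varepsilon}.$$

**Corollary 1.** *Let $0<H<1/2$. Let $P$ be any process whose paths almost surely satisfy (H1) and $\overline H\le H$. Then $\limsup_{\varepsilon\to0}G^*(\varepsilon)\le U(H)$ almost surely. For fBm of index $H$, we have $G^*(\varepsilon)\to U(H)$ almost surely.*

For instance, the corollary applies to $\varphi(B+A)$, where $B$ is an fBm of index $H$, $\varphi\in C^1$ has a positive derivative, and $A$ is any process with Lipschitz paths. The process $A$ may depend on $B$ in any way.

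The same argument gives an extremal property of fBm in classical prediction theory. Let $(P_t)_{t\in\mathbb R}$ be a real, mean-square continuous process such that $\mathbb E(P_{t+s}-P_t)^2$ does not depend on $t$. In the next statement only, $V(s)$ denotes this variogram, and $\omega$ and $\overline H$ are defined from it. Let $\mathcal E(\delta)$ be the infimum of the mean squared error in predicting $P_\delta-P_0$ by finite linear combinations of the variables $P_s-P_0$, $s<0$.

**Theorem 2.** *For such a process, if $\overline H\le H$ with $0<H<1/2$, then*
$$\limsup_{\varepsilon\to0}\frac1{\log(1/\varepsilon)}\int_\varepsilon^1\log\frac{\mathcal E(\delta)}{V(\delta)}\frac{d\delta}\delta\le\log U(H).$$

Equality holds for fBm, for which $\mathcal E(\delta)=U(H)V(\delta)$ at every horizon [7].

Finally, roughness gives no such guarantee for absolute error, even when errors are aggregated before dividing.

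**Proposition 1.** *For every $H\in(0,1/2)$, there is a random real path that almost surely satisfies (H1) and $\overline H=H$, and on which every forecaster has*
$$\frac{\int_{-\delta}^1|\mathcal R_\delta-\widehat{\mathcal R}_\delta|\,dt}{\int_{-\delta}^1|\mathcal R_\delta|\,dt}\ge1-o_{\mathbb P}(1)\qquad\text{as }\delta\to0.$$

## 5. Conclusions and Prospects

We have determined the best worst-case squared relative error, averaged geometrically over horizons, for forecasting a rough trajectory on a bounded window. One roughness inequality replaces the stochastic assumptions, the least favorable case is fBm, and an adaptive functional linear regression is asymptotically minimax.

The result has limits. It does not bound the relative error by $U(H)$ at each individual horizon, and it gives no rate of convergence in $\varepsilon$. It concerns neither the kernel LARE estimator nor its finite-sample behavior, and we report no numerical study. For $H>1/2$, the class $\mathcal C(H,\varepsilon)$ contains Brownian-like paths, which is why the value is one. Whether Theorem 2 extends to processes of exact exponent $H\in(1/2,1)$, with the same Gamma-function formula, is left open. So is the corresponding problem for $L^p$ errors with $1<p<2$.

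## Appendix A

Table A1 collects the notation used in the proofs, and Lemma A1 recalls two published facts. The letter $C$ denotes constants that depend neither on the path nor on $\delta$ or $\varepsilon$.

**Table A1.** Notation.

| Notation | Description |
|---|---|
| $\lambda$, $L$ | $\log(1/\delta)$ and $\log(1/\varepsilon)$ |
| $f(v)$ | $2(1-\sqrt{1-v^2})$, for $-1\le v\le1$ |
| $g(v)$ | $f'(v)=2v/\sqrt{1-v^2}$ |
| $\Lambda$ | A finite set of nonnegative rational lags containing $0$ |
| helix | A continuous curve $Y$ in a real Hilbert space with $\lVert Y_{t+s}-Y_t\rVert^2=V(\lvert s\rvert)$ for all $s,t\in\mathbb R$ |

**Lemma A1.**

*(a) [19] The variogram of a helix has the form $V(s)=\int_{[0,\infty)}\xi^{-2}\sin^2(s\xi)\,\mu(d\xi)$, where $\mu$ is a measure with $\int\min(1,\xi^{-2})\,d\mu<\infty$. The integrand equals $s^2$ at $\xi=0$.*

*(b) [6,20] Standard fBm can be written, with a two-sided Wiener process $\mathsf W$, as*
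$$B_t=\sqrt{2HU(H)}\int\big[(t-s)_+^{H-1/2}-(-s)_+^{H-1/2}\big]\,d\mathsf W_s,\qquad 0<H<1/2.$$

Under (H1), the curve $Y_s=P_{\cdot+s}-P_\cdot$ is a helix in $L^2(\mathbb R;\mathfrak S)$ with the variogram $V$ of Section 2.1. For every helix, $\omega$ is continuous and $\omega(2\delta)\le4\omega(\delta)$.

We also need two identities. The Beta integral and the duplication formula give
$$\int_0^1g^{1-2H}dv=2^{-2H}B(1-H,H+\tfrac12)=\frac1{U(H)},\qquad 0<H\le\tfrac12.\tag{A1}$$
Next, for $0<v<1$ and $t=(1-v)/(2v)$,
$$\frac{1+v}2\log(1+t)-\frac{1-v}2\log t=\int_v^1\log g>0.\tag{A2}$$
Indeed, the left side has derivative $-\log g(v)$, so it is strictly concave, and it vanishes at both endpoints.

## Appendix B. Proof of Theorem 1

Lemma A2 compares prediction errors at different horizons. Lemmas A3 and A4 average this comparison and show that finitely many lags suffice. Lemma A5 shows that the forecaster learns the corresponding filter, and Lemma A6 gives the lower bound.

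Call $p$ a *step density* if $p=\sum_{i=1}^nm_i\mathbf 1_{[v_i,1]}$ is a probability density on $[0,1]$, with $m_i>0$ and rational $1>v_1>\dots>v_n>0$. Put
$$a_i=m_i\frac{1-v_i}2,\qquad b_i=m_i\frac{1+v_i}2,\qquad m=\sum_i m_i>1.$$
Then $\sum a_i=1/2$ and $\sum b_i=m-1/2$.

**Lemma A2.** *Let $p$ be a step density, and let $K_0\supset\dots\supset K_n$ be nonempty closed affine subspaces of a Hilbert space. Let $X\in K_0$, let $X'$ be any point, and put $x_i=\operatorname{dist}(X,K_i)^2$ and $y_i=\operatorname{dist}(X',K_i)^2$. If $x_1>0$ and $y_0>0$, then*
$$\log\|X'-X\|^2\ge\int_0^1p\log\frac gp+m\log y_0+\sum_{i=1}^n a_i\log x_i-\sum_{i=1}^n b_i\log y_i .$$

**Proof.** *Step 1: orthogonal decomposition.* Take the origin in $K_n$, and let $\Pi_i$ be the projection onto $K_i$. The vectors $(\Pi_{i-1}-\Pi_i)X$ and $(\Pi_{i-1}-\Pi_i)X'$ have squared norms $x_i-x_{i-1}$ and $y_i-y_{i-1}$. Also, $(I-\Pi_0)X=0$. Hence
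$$\|X'-X\|^2\ge y_0+\sum_{i=1}^n\big(\sqrt{x_i-x_{i-1}}-\sqrt{y_i-y_{i-1}}\big)^2.\tag{A3}$$

*Step 2: change of variables.* Join the points $(x_i,y_i)$ by segments, starting from $(0,y_0)$, and continue along the ray with direction $(1,1)$. The sum in (A3) equals the integral of $dx+dy-2\sqrt{dx\,dy}$ along this curve.

Both coordinates are nondecreasing, and they are positive after the starting point. We can therefore parametrize the curve by $S=\frac12\log(xy)\in\mathbb R$. Put $T(S)=\frac12\log(y/x)$ and $u=-T'$. Then
$$dx=x(1+u)\,dS,\qquad dy=y(1-u)\,dS,\qquad |u|\le1,$$
and so
$$dx+dy-2\sqrt{dx\,dy}=d\big[(\sqrt x-\sqrt y)^2\big]+e^Sf(u)\,dS.$$
The bracket goes from $y_0$ to $0$ along the curve. Thus (A3) becomes
$$\|X'-X\|^2\ge\int_{\mathbb R}e^Sf(u(S))\,dS.\tag{A4}$$

*Step 3: rearrangement.* As $S\to-\infty$, $T+S=\log y$ decreases to $\log y_0$. As $S\to\infty$, $T\to0$. For $0<v\le1$, define
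$$M(v)=\inf_S\{T(S)+vS\}.$$
This function is finite, concave and upper semicontinuous, hence continuous, and $M(1)=\log y_0$. For $v<1$, the infimum is attained at some $S_v$, which is a supergradient of $M$. Therefore $S_v$ is nonincreasing in $v$, and $M(w)-M(v)=\int_v^wS_z\,dz$ for $0<v\le w\le1$.

We claim that, for $a\in\mathbb R$ and $0<v<1$,
$$\int_v^1(S_z-a)_+\,dz\le\int_a^\infty(u(S)-v)_+\,dS.\tag{A5}$$
If $S_v\le a$, the left side is zero. Otherwise, let $w=\sup\{z<1:S_z>a\}$. Since $M(w)\le T(a)+wa$, the left side equals
$$M(w)-M(v)-a(w-v)\le T(a)+va-T(S_v)-vS_v=\int_a^{S_v}(u-v)\,dS.$$
This proves (A5).

Multiply (A5) by $e^af''(v)$ and integrate over $a\in\mathbb R$ and $v\in(0,1)$. We have $\int_0^1(u-v)_+f''(v)\,dv=f(u_+)\le f(u)$. Tonelli's theorem and (A4) then give
$$\int_0^1e^{S_v}g(v)\,dv\le\int_{\mathbb R}e^Sf(u)\,dS\le\|X'-X\|^2.$$

*Step 4: Jensen's inequality.* Applying it with the density $p$ yields
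$$\log\|X'-X\|^2\ge\int p\log\frac gp+\int p(v)S_v\,dv=\int p\log\frac gp+\sum_im_i\big(\log y_0-M(v_i)\big).$$
Finally, evaluating $T+v_iS$ at the point $(x_i,y_i)$ gives $M(v_i)\le\frac{1+v_i}2\log y_i-\frac{1-v_i}2\log x_i$. $\square$

The next lemma shows that $V$ is rarely much smaller than $\omega$.

**Lemma A3.** *For every nonconstant helix and every $\delta>0$,*
$$\int_\delta^{2\delta}\Big(\frac{\omega(\delta)}{V(s)}\Big)^{1/4}\frac{ds}s\le C,$$
*where $C$ is an absolute constant.*

**Proof.** Put $\psi_s(\xi)=\xi^{-2}\sin^2(s\xi)$, $k(\xi)=\min(\delta^2,\xi^{-2})$ and $\bar k=\int k\,d\mu$. By Lemma A1(a), $\omega(\delta)\le\bar k<\infty$. Jensen's inequality for $x\mapsto x^{-1/4}$ and the probability measure $k\,d\mu/\bar k$ gives
$$\Big(\frac{\bar k}{V(s)}\Big)^{1/4}\le\int\Big(\frac k{\psi_s}\Big)^{1/4}\frac{k\,d\mu}{\bar k}.$$
It remains to bound the average of $(k/\psi_s)^{1/4}$ over $s\in[\delta,2\delta]$, uniformly in $\xi$. If $\delta\xi\le1$, the ratio $k/\psi_s$ is bounded. If $\delta\xi>1$, we are averaging $|\sin|^{-1/2}$ over an interval of length at least one, and such averages are bounded. $\square$

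We now add a small Brownian component to a helix $Y$. Let $\iota_s\in L^2(\mathbb R)$ equal $\mathbf 1_{[0,s]}$ for $s\ge0$ and $-\mathbf 1_{[s,0]}$ for $s<0$. Then $X_s=(Y_s,L^{5/2}\iota_s)$ is a helix with variogram
$$W(s)=V(s)+L^5s.$$
For a lag set $\Lambda$, define
$$E_\Lambda(\delta)=\operatorname{dist}\big(X_\delta,\ \operatorname{aff}\{X_{-\ell\delta}:\ell\in\Lambda\}\big)^2 .$$
These distances are unchanged when all times are shifted, and
$$L^5\delta\le E_\Lambda(\delta)\le W(\delta).\tag{A6}$$

**Lemma A4.** *Let $0<H<1/2$ and $\eta>0$. There are $\Lambda$ and $\varepsilon_0>0$, depending only on $H$ and $\eta$, with the following property. If $\varepsilon<\varepsilon_0$ and $Y$ is a helix with $\omega(1)\le2$ and $\omega(\varepsilon)\ge\varepsilon^{2H}$, then for some $\theta\in(\varepsilon,2L^{-9}]$,*
$$\int_\varepsilon^\theta\log\frac{E_\Lambda(\delta)}{V(\delta)}\frac{d\delta}\delta\le(\log U(H)+\eta)L.$$

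**Proof.** *Step 1: the window of horizons.* Let $\varepsilon$ be small. The ratio $\omega(\delta)/\delta$ is at least $e^{(1-2H)L}>L^9$ at $\delta=\varepsilon$, and at most $L^9$ at $\delta=2L^{-9}$. Let $\theta$ be the first $\delta>\varepsilon$ at which it equals $L^9$. Then $\omega(\delta)\ge L^9\delta$ on $[\varepsilon,\theta]$. Since $\omega$ is nondecreasing, $\theta/\varepsilon\ge e^{(1-2H)L}L^{-9}\to\infty$.

For $\delta\in[\varepsilon,\theta]$ and $s\in[\delta,2\delta]$, we have $V(s)\le W(s)\le C\omega(\delta)$. We also have
$$\log\frac{W(s)}{V(s)}\le4\Big(\frac{L^5s}{V(s)}\Big)^{1/4}\le\frac CL\Big(\frac{\omega(\delta)}{V(s)}\Big)^{1/4}.$$
The window is covered by at most $2L$ intervals of the form $[\delta,2\delta]$. Lemma A3 therefore gives
$$\int_\delta^{2\delta}\Big|\log\frac{W(s)}{\omega(\delta)}\Big|\frac{ds}s\le C,\qquad\int_\varepsilon^\theta\log\frac{W(s)}{V(s)}\,\frac{ds}s\le C.\tag{A7}$$

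*Step 2: enlarging the lag set.* Fix a step density $p$, and put $t_0=0$ and $t_i=(1-v_i)/(2v_i)$. These numbers are rational and increasing. Given $\Lambda$, define
$$\mathcal S=\{0\}\cup\{t_i+(1+t_i)\ell:\ 1\le i\le n,\ \ell\in\Lambda\},$$
$$\Lambda'=\mathcal S\cup\{(s-t_i)/t_i:\ 1\le i\le n,\ s\in\mathcal S,\ s\ge t_i\}.$$
Apply Lemma A2 with $X=X_0$, $X'=X_\delta$ and $K_i=\operatorname{aff}\{X_{-s\delta}:s\in\mathcal S,\ s\ge t_i\}$. By shift invariance, for $i\ge1$,
$$y_0\ge E_{\Lambda'}(\delta)>0,\qquad x_i\ge E_{\Lambda'}(t_i\delta)>0,\qquad y_i\le E_\Lambda((1+t_i)\delta).$$
Write $\phi_\Lambda=\log(W/E_\Lambda)\ge0$, and put
$$\kappa=\int p\log g,\qquad h=\int p\log p\ge0.$$
Since $\sum b_i-\sum a_i=m-1$, the lemma reads
$$m\phi_{\Lambda'}(\delta)+\sum_ia_i\phi_{\Lambda'}(t_i\delta)\ge\sum_ib_i\phi_\Lambda((1+t_i)\delta)+\kappa-h-\Delta(\delta),\tag{A8}$$
where
$$\Delta(\delta)=\sum_ib_i\log\frac{W((1+t_i)\delta)}{W(\delta)}-\sum_ia_i\log\frac{W(t_i\delta)}{W(\delta)}.$$

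*Step 3: integration.* Fix an integer $J\ge1$. Constants may now depend on $p$ and $J$. Put
$$\zeta=\max(1/t_1,\,1+t_n),\qquad I_k=[\varepsilon\zeta^{2k},\theta\zeta^{-2k}]\quad(0\le k\le J).$$
These intervals are nonempty for small $\varepsilon$. For $k<J$, we integrate (A8) against $d\delta/\delta$ over $[\alpha,\alpha']=[\varepsilon\zeta^{2k+1},\theta\zeta^{-2k-1}]$.

For $t\in[1/\zeta,\zeta]$, the first bound in (A7) and the doubling property of $\omega$ give
$$\int_\alpha^{\alpha'}\log\frac{W(t\delta)}{W(\delta)}\frac{d\delta}\delta=\Big(\int_{\alpha'}^{t\alpha'}-\int_\alpha^{t\alpha}\Big)\log W(s)\frac{ds}s=\log t\cdot\log\frac{\omega(\theta)}{\omega(\varepsilon)}+O(1).$$
By (A2), $\sum b_i\log(1+t_i)-\sum a_i\log t_i=\kappa>0$. Consequently,
$$\int_\alpha^{\alpha'}(\kappa-h-\Delta)\frac{d\delta}\delta=\kappa\log\frac{\omega(\varepsilon)/\varepsilon}{\omega(\theta)/\theta}-h\log\frac\theta\varepsilon+O(1)\ge Q,$$
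where
$$Q=c_pL-C\log L,\qquad c_p=(1-2H)\kappa-h=\int p\log\frac{g^{1-2H}}p .$$

For $t\in[1/\zeta,\zeta]$, we have $I_{k+1}\subset[t\alpha,t\alpha']\subset I_k$. The functions $\phi$ are nonnegative, so (A8) yields
$$\Big(m+\frac12\Big)\int_{I_k}\phi_{\Lambda'}\frac{d\delta}\delta\ge\Big(m-\frac12\Big)\int_{I_{k+1}}\phi_\Lambda\frac{d\delta}\delta+Q.$$

*Step 4: iteration.* Let $\Lambda_0=\{0\}$ and $\Lambda_{j+1}=\Lambda_j'$. Put
$$\Phi_j=\int_{I_{J-j}}\phi_{\Lambda_j}\frac{d\delta}\delta,\qquad\beta=\frac{m-1/2}{m+1/2}\in(0,1).$$
Then $\Phi_0=0$ and $\Phi_{j+1}\ge\beta\Phi_j+(1-\beta)Q$. Hence $\Phi_J\ge(1-\beta^J)Q$. With the second bound in (A7), this gives
$$\int_\varepsilon^\theta\log\frac{E_{\Lambda_J}}V\frac{d\delta}\delta\le-(1-\beta^J)c_pL+C\log L.$$

*Step 5: choice of $p$.* By (A1), $p_H=U(H)g^{1-2H}$ is a probability density. Since $H<1/2$, it is increasing and vanishes at zero. We can thus find step densities $p$ with $zp\le p_H$ and $z<1$ arbitrarily close to one. For these, $c_p\ge-\log U(H)+\log z$.

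Choose $p$ with $c_p\ge-\log U(H)-\eta/3$, then $J$ with $\beta^J|c_p|\le\eta/3$, and finally $\varepsilon_0$ small. The lemma follows with $\Lambda=\Lambda_J$. $\square$

**Lemma A5.** *Assume (H1), and let $\delta\le1/10$. With an absolute constant $C$,*
$$E^*(\delta)\le(1+C\lambda^{-2})V(\delta).\tag{A9}$$
*Moreover, for every $w\in\mathbb R^d$ with $|w|\le1/\delta$,*
$$E^*(\delta)\le\int_{\mathbb R}\Big\|\mathcal R_\delta(t)-\sum_{k\le d}w_k(P_{t-\ell_k\delta}-P_t)\Big\|^2dt+C\lambda^4\delta D^2.\tag{A10}$$

**Proof.** Fix $\tau$, and let $q_i$ be the squared forecast error at step $i$. There are at most $2/\delta$ steps. The radius more than doubles from one epoch to the next and never exceeds $2D$. Hence, over any set of epochs, $\sum\rho^2$ is at most $4/3$ times its largest term. An epoch with $\rho=0$ has no active step.

Call a step *regular* if it is active and is not the last step of its epoch. At a regular step, the target lies in the ball used for the projection. So $q_i\le\min(\|e_i\|^2,4\rho^2)$, where $e_i=\mathcal R_i-\mathcal F_i\widehat w_i$.

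Consider one epoch. Let $\mathcal J_i$ be the ridge objective at step $i$, and put
$$A_i=\rho^2\delta^2I+\sum_j\mathcal F_j^*\mathcal F_j,\qquad\gamma_i=\|\mathcal F_iA_i^{-1/2}\|_{\rm op}^2,$$
where $j$ runs over the earlier active steps. Completing the square and applying the Cauchy–Schwarz inequality give
$$\min\mathcal J_{i+1}-\min\mathcal J_i=\min_z\big\{|z|^2+\|e_i-\mathcal F_iA_i^{-1/2}z\|^2\big\}\ge\frac{\|e_i\|^2}{1+\gamma_i}.$$
Also, $\det A_{i+1}\ge(1+\gamma_i)\det A_i$. At a regular step,
$$q_i=\frac{q_i}{1+\gamma_i}+\frac{\gamma_iq_i}{1+\gamma_i}\le\frac{\|e_i\|^2}{1+\gamma_i}+4\rho^2\log(1+\gamma_i).$$
Since $\|\mathcal F_i\|_{\rm op}^2\le4d\rho^2$, the logarithms sum to at most $d\log(1+8d\delta^{-3})\le C\lambda^2$. Thus, in each epoch and for $|w|\le1/\delta$,
$$\sum_{\text{regular}}q_i\le\sum_{\text{regular}}\|\mathcal R_i-\mathcal F_iw\|^2+C\lambda^2\rho^2.\tag{A11}$$
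At the last step of an epoch, $q_i\le(\|\mathcal R_i\|+2\rho)^2$. At an inactive step, $q_i=\|\mathcal R_i\|^2$.

To prove (A9), put $\Sigma=\sum_i\|\mathcal R_i\|^2$. The epochs containing an active step satisfy $\sum\rho^2\le\frac43\lambda^{-4}\Sigma$. Use (A11) with $w=0$. At active last steps, use
$$q_i\le(1+\lambda^{-2})\|\mathcal R_i\|^2+4(1+\lambda^2)\rho^2.$$
This gives $\sum q_i\le(1+C\lambda^{-2})\Sigma$.

To prove (A10), consider the last inactive step. The squared increments before it sum to at most $4\lambda^4D^2$, so all inactive steps together cost at most $4\lambda^4D^2+D^2$. At the last step of an epoch, $\|\mathcal R_i\|$ is at most the radius of the next epoch, or at most $D$ if there is none. These steps therefore cost at most $CD^2$ in total. Adding (A11) over the epochs gives
$$\sum q_i\le\sum\|\mathcal R_i-\mathcal F_iw\|^2+C\lambda^4D^2.$$
Integrating both bounds over $\tau\in[0,\delta)$ proves the lemma. $\square$

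**Lemma A6.** *Let $P$ be a standard real fBm of index $H\in(0,1/2)$ on $[0,1]$. Then $\overline H\le H$ almost surely. Moreover, for every forecaster, the variable*
$$\Xi=\int_0^{1/10}\Big[\log U(H)-\log\frac{E(\delta)}{V(\delta)}\Big]_+\frac{d\delta}\delta$$
*satisfies $\mathbb E\,\Xi\le C_H$, where $C_H$ depends only on $H$.*

**Proof.** The correlation of $B_{t+\delta}-B_t$ and $B_{s+\delta}-B_s$ is $\varrho((t-s)/\delta)$, where
$$\varrho(x)=\tfrac12\big(|x+1|^{2H}+|x-1|^{2H}-2|x|^{2H}\big)$$
is square integrable. Hence $\int_0^{1-\delta}(B_{t+\delta}-B_t)^2dt$ has mean $(1-\delta)\delta^{2H}$ and variance at most $C\delta^{1+4H}$. The two end intervals contribute at most $2\delta^{1+2H}$ to $\mathbb EV(\delta)$. Therefore
$$\mathbb E\big|\delta^{-2H}V(\delta)-1\big|\le C\delta^{1/2}.\tag{A12}$$
The Borel–Cantelli lemma along $\delta=2^{-j}$ and the monotonicity of $\omega$ give $\overline H\le H$.

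Let $\mathcal G_t$ be generated by the increments of $\mathsf W$ up to time $t$. For $0\le t\le1-\delta$, the forecast is $\mathcal G_t$-measurable. By Lemma A1(b), its error $e(t)$ is conditionally Gaussian with variance $\sigma^2=U(H)\delta^{2H}$. Whatever its conditional mean,
$$\mathbb E\big[e^{-x\,e(t)^2/\sigma^2}\mid\mathcal G_t\big]\le(1+2x)^{-1/2},\qquad x\ge0.$$
Let $N=\lfloor1/\delta\rfloor-1\ge9$. For $\tau\in[0,\delta)$, put
$$Z_\tau=\frac1{N\sigma^2}\sum_{i=0}^{N-1}e(\tau+i\delta)^2 .$$
By successive conditioning, the Laplace transform of $NZ_\tau$ is at most that of a $\chi_N^2$ variable. Take $k=\lfloor\sqrt N\rfloor$. The formula $z^{-k}=\Gamma(k)^{-1}\int_0^\infty x^{k-1}e^{-xz}dx$ gives
$$\mathbb EZ_\tau^{-k}\le\prod_{j=1}^k\frac N{N-2j}\le27.$$
By convexity, the same bound holds for $Z=\delta^{-1}\int_0^\delta Z_\tau\,d\tau$. Since $[\log(1/Z)]_+\le Z^{-k}/k$, we get $\mathbb E[\log(1/Z)]_+\le C\delta^{1/2}$.

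Finally, $E(\delta)\ge(1-2\delta)\sigma^2Z$. Together with (A12), this shows that the positive part in the definition of $\Xi$ has expectation at most $C\delta^{1/2}$. This is integrable against $d\delta/\delta$. $\square$

**Proof of (i).** By (A9), the integral of $[\log(E^*/V)]_+$ against $d\delta/\delta$ over $(0,1/10]$ is at most an absolute constant. This settles the case $H\ge1/2$.

Let $H<1/2$ and $\eta>0$. By scale equivariance, we may assume $D=1$, so that $\omega(1)\le2$. Apply Lemma A4 to $Y_s=P_{\cdot+s}-P_\cdot$, and let $\delta\in[\varepsilon,\theta]$. Since $\theta\le2L^{-9}$, we have $\Lambda\setminus\{0\}\subset\{\ell_1,\dots,\ell_d\}$ for small $\varepsilon$, uniformly in $P$ and $\delta$.

Let $w$ be the coefficients of the nonzero lags in the projection that defines $E_\Lambda(\delta)$, extended by zeros. The first component of the residual has squared norm equal to the integral in (A10). The second has squared norm
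$$L^5\delta\Big(1+\Big\|\sum_kw_k\mathbf 1_{[0,\ell_k]}\Big\|_2^2\Big)\ge c_\Lambda L^5\delta|w|^2,$$
where $c_\Lambda>0$ because the indicators are linearly independent. Since $E_\Lambda(\delta)\le2+L^5\delta$, it follows that $|w|\le1/\delta$ for small $\varepsilon$.

Now (A10) and (A6) give
$$E^*(\delta)\le E_\Lambda(\delta)+CL^4\delta\le(1+C/L)\,E_\Lambda(\delta).$$
Using Lemma A4 on $[\varepsilon,\theta]$ and (A9) on $[\theta,1/10]$, we obtain
$$\int_\varepsilon^{1/10}\log\frac{E^*}V\frac{d\delta}\delta\le(\log U(H)+\eta)L+C,$$
uniformly over $\mathcal C(H,\varepsilon)$. Let $\varepsilon\to0$ and then $\eta\to0$. $\square$

**Proof of (ii) and (iii).** For fBm of index $H<1/2$,
$$\log G(\varepsilon)\ge\log U(H)-\frac{\Xi}{\log(1/(10\varepsilon))}.$$
By Lemma A6, $\Xi$ is almost surely finite, which proves (ii).

For (iii), take $0<H_0<\min(H,1/2)$, and let $P$ be an fBm of index $H_0$ times a unit vector of $\mathfrak S$. Projecting a forecast onto that vector does not increase its error. By Lemma A6, $P\in\mathcal C(H,\varepsilon)$ with probability tending to one. For any forecaster, $\Xi\le2C_{H_0}$ with probability at least $1/2$.

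Hence, for small $\varepsilon$, every forecaster meets a path of $\mathcal C(H,\varepsilon)$ on which
$$\log G(\varepsilon)\ge\log U(H_0)-\frac{2C_{H_0}}{\log(1/(10\varepsilon))}.$$
Let $\varepsilon\to0$ and then $H_0\uparrow\min(H,1/2)$. Together with (i), this proves (iii). $\square$

## Appendix C. Proofs for Section 4

**Proof of Corollary 1.** For every $H'>H$, the path belongs to $\mathcal C(H',\varepsilon)$ for all small $\varepsilon$. Apply Theorem 1(i) and let $H'\downarrow H$. For fBm, combine this with Lemma A6 and Theorem 1(ii). $\square$

**Proof of Theorem 2.** The curve $Y_s=P_s-P_0$ is a helix in $L^2(\mathbb P)$. Rescale it so that $\omega(1)=2$. For $H<H'<1/2$, we have $\omega(\varepsilon)\ge\varepsilon^{2H'}$ for all small $\varepsilon$. Apply Lemma A4 with $H'$, using $\mathcal E\le E_\Lambda$ on $[\varepsilon,\theta]$ and $\mathcal E\le V$ on $[\theta,1]$. Then let $\varepsilon\to0$, $\eta\to0$ and $H'\downarrow H$. $\square$

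**Proof of Proposition 1.** Partition $[0,1)$ into consecutive half-open intervals with lengths $l_j$ proportional to $j^{-1/(1-2H)}$. On these intervals, let $P$ take independent fair signs, and put $P_1=1$.

Let $\mathcal T$ be the set of $t\in[0,1-\delta)$ for which $t$ and $t+\delta$ lie in different intervals. Its measure is
$$|\mathcal T|=\sum_j\min(l_j,\delta)+O(\delta)\asymp\delta^{2H}.$$
For $t\in\mathcal T$, the sign $P_{t+\delta}$ is independent of the past. Let $\pi_t$ be the forecast of $P_{t+\delta}$, clipped to $[-1,1]$. The absolute error is at least $1-\pi_tP_{t+\delta}$.

Along the grid $\tau+\delta\mathbb N$, the products $\pi_tP_{t+\delta}$, $t\in\mathcal T$, are martingale differences bounded by one. If $n_\tau$ is their number, then
$$\mathbb E\Big|\int_{\mathcal T}\pi_tP_{t+\delta}\,dt\Big|\le\int_0^\delta\sqrt{n_\tau}\,d\tau\le\sqrt{\delta|\mathcal T|}\le C\delta^{1/2-H}|\mathcal T|.$$
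So every forecaster has absolute error at least $(1-o_{\mathbb P}(1))|\mathcal T|$. Taking $\pi_t=P_t$ gives $\int|\mathcal R_\delta|=(1+o_{\mathbb P}(1))|\mathcal T|$, and the stated inequality follows.

Finally, $V(\delta)=2\int|\mathcal R_\delta|\le C\delta^{2H}$ for every realization. The Borel–Cantelli lemma gives a matching lower bound along $\delta=2^{-j}$, so $\overline H=H$ almost surely. $\square$
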